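# The Spectrum of Convergence Rates for Convex Subanalytic Functions with Applications to Smooth and Discrete Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a lower semicontinuous convex subanalytic function $f$ on $\mathbb{R}^n$ and a minimizer $a$, the Łojasiewicz exponent bounds the rate at which subgradient trajectories approach $a$. Individual trajectories may be faster, and we ask how many rates can coexist. Each nonconstant trajectory tending to $a$ has an order $q$, defined by $f(x(t))-f(a)\asymp\|x(t)-a\|^q$. We show that at most $2n$ orders occur at $a$, whatever the complexity of $f$. The initial points that tend to $a$ faster than the $j$ slowest orders have upper density at most $2^{-j}$ at $a$, and density zero if $j>n$. These bounds are sharp. If $a$ is the only minimizer and $f$ is finite around it, the best Łojasiewicz exponent gives the true order on a set of lower density at least $\frac12$. For convex real-analytic functions with a unique minimizer, we determine all the orders and show that they are carried by a flag of invariant $C^1$ manifolds. The bound $2n$ also holds for the polynomial rates at which orbits of a nonexpansive map of $\mathbb{R}^n$ approach a given fixed point.

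**Key words.** Łojasiewicz exponent, subanalytic function, convex function, subgradient trajectory, rate of convergence, invariant manifold

**AMS subject classifications.** 34D05, 32B20, 49J52, 37D10, 47H09

## 1. Introduction.

Let $f:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ be lower semicontinuous, convex, and subanalytic, and let $x(t)$ be a solution of

$$\dot x(t)\in-\partial f(x(t)) \tag{1}$$

converging to a minimizer $a$. Write $m_f(x)$ for the least norm of a subgradient at $x$. Bolte, Daniilidis, and Lewis [2, Theorems 3.3 and 4.7] proved that, for some $\theta\in[0,1)$ and $c>0$,

$$(f(x)-f(a))^\theta\le c\,m_f(x) \tag{2}$$

at all points near $a$ with $f(x)>f(a)$. They deduced that $\|x(t)-a\|$ vanishes in finite time if $\theta<\frac12$, decays exponentially if $\theta=\frac12$, and is $O(t^{-(1-\theta)/(2\theta-1)})$ otherwise.

This is a single estimate for all trajectories. For linear systems, a classical theorem of Lyapunov says more: there are at most $n$ exponents, and a flag of subspaces sorts the solutions accordingly. For analytic gradients, Kurdyka, Mostowski, and Parusiński [9] showed that each convergent trajectory has an *order* $q$, in the sense that $f(x(t))-f(a)\asymp\|x(t)-a\|^q$, and that $q$ lies in a finite set depending on $f$. (The sign $\asymp$ means that the ratio stays between two positive constants.) The rate of such a trajectory is the one that corresponds to $\theta=1-1/q$, so a larger order means slower convergence.

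How many orders can occur at one point? Write $s_+=\max\{s,0\}$, take rational exponents $\ell_0>\ell_1>\ell_2>\cdots>2$, and consider

$$g(x)=\|x\|^{\ell_0}+\sum_{j=1}^N\big(\langle u_j,x\rangle-\kappa\|x\|\big)_+^{\ell_j},\qquad x\in\mathbb{R}^2, \tag{3}$$

$$h(x)=\sum_{k=1}^n\Big[(x_k)_+^{\ell_k}+(-x_k)_+^{\ell_{n+k}}\Big],\qquad x\in\mathbb{R}^n. \tag{4}$$

In (3) the $u_j$ are distinct unit vectors, and $\kappa<1$ is so close to $1$ that the terms of the sum live in disjoint sectors. The function $g$ is semialgebraic and $C^2$, and the ray through $u_j$ is a trajectory of order $\ell_j$. Without convexity, therefore, the number of orders is unbounded even in the plane. The convex function $h$ has $2n$ orders, one for each half-axis.

The purpose of this note is to show that (4) is extremal among convex subanalytic functions. None has more than $2n$ orders at a minimizer, and none has a larger asymptotic proportion of fast initial points (Theorem 3.4). This does not come from a bound on the number of growth exponents of $f$, which can be arbitrarily large in the plane (Example 2.4). The reason is dynamical: trajectories of different orders must approach their common limit at a right or obtuse angle.

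We then compute the local homotopy type of the sets of slow initial points (Theorem 3.6). It follows that certain orders must occur, and that the estimate of [2] is attained when the minimizer is unique (Corollary 3.8). In section 4 we obtain a full analogue of Lyapunov's theorem for convex analytic functions (Theorem 4.1). We also extend the bound $2n$ to the polynomial rates of nonexpansive iterations (Theorem 4.3) and to the finite-time orders of lower-$C^2$ functions (Proposition 4.4).

Much is now known about the behavior of a single trajectory. See [4] for a classification of rates, [5] for convergence in direction in o-minimal structures, and [14, 15] for non-oscillation. Slow solutions have been constructed from conditions on the leading nonlinear term in [1, 7]. To our knowledge, neither a bound on the number of orders in terms of the dimension nor the density estimate has appeared before.

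Several of our tools have antecedents. The existence of orders (Proposition 3.2) adapts the idea of characteristic exponents from [9], and we claim no novelty for it. The cones of subsection 2.2 are a one-sided version of a flag used by Schulz [12]. Turning separated scales into separated angles is the idea of Gromov's lemma on critical points of distance functions [8]. For analytic functions, the topology of the set of all trajectories tending to a point was studied in [10].

## 2. Preliminaries.

Until the end of section 3 we assume the following.

$(\mathcal H)$ $f$ is lower semicontinuous and convex, its graph is subanalytic, and $\min f=f(0)=0$.

We write $D=\operatorname{cl}\operatorname{dom}f$, and $B_\rho$ for the open ball of radius $\rho$ about $0$. The projection onto a closed convex set $C$ is $P_C$, and the polar of a cone $K$ is $K^\circ$. A *limit direction* of a set $E$ is a limit of $x_k/\|x_k\|$ with $x_k\in E\setminus\{0\}$ and $x_k\to0$. The upper and lower *densities* of $E$ are the upper and lower limits of $\operatorname{vol}(E\cap B_\rho)/\operatorname{vol}B_\rho$ as $\rho\to0$.

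### 2.1. Subgradient trajectories.

We use the following facts from [3, Theorems 3.1 and 3.2]. The inclusion (1) generates a continuous semigroup of nonexpansive maps $\Phi_t:D\to D$. For $x(t)=\Phi_tx_0$, both $x$ and $f\circ x$ are locally Lipschitz on $(0,+\infty)$. Almost everywhere,

$$\|\dot x\|=m_f(x),\qquad (f\circ x)'=-m_f(x)^2, \tag{5}$$

$$\frac12\frac{d}{dt}\|x-y\|^2\le f(y)-f(x)\quad\text{for all }y\in\operatorname{dom}f. \tag{6}$$

Moreover $m_f(x(t))\le\|x_0\|/t$. By the subgradient inequality, $(t,x_0)\mapsto f(\Phi_tx_0)$ is therefore continuous on $(0,+\infty)\times D$. By (6), $\|x(t)\|$ is nonincreasing, $f(x(t))\to0$, and $x(t)$ converges to a minimizer.

DEFINITION 2.1 (order). *Suppose that $x_0\ne0$ and $x(t)\to0$, and let $T\in(0,+\infty]$ be the time of arrival at $0$. The trajectory has* order $q$ *if $f(x(t))\asymp\|x(t)\|^q$ as $t\uparrow T$. We then call $q$ an* order of $f$ at $0$.

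For a trajectory tending to $0$, we have $f(x(t))>0$ on $(0,T)$. Integrating (2) and (5), as in [2], gives for $t$ near $T$

$$\|x(t)\|\le\frac{c}{1-\theta}\,f(x(t))^{1-\theta}. \tag{7}$$

### 2.2. Growth cones and obtuse families.

The restriction of $f$ to $\{\|x\|<1,\ f<1\}$ has a bounded graph, so it is globally subanalytic. The same holds for the restriction of $m_f$, because the subgradient inequality of a convex function can be tested locally. We may thus use definable choice and Puiseux expansions [6].

For $u\in\mathbb{R}^n$, $\eta>0$, and small $r>0$, put

$$\psi_{u,\eta}(r)=\min\Big\{1,\ \min_{\|w-u\|\le\eta}f(rw)\Big\}.$$

By the theorem on uniform asymptotics [6, 5.2], there is a finite set $\Lambda\subset\mathbb{Q}$, independent of $(u,\eta)$, with the following property. Each $\psi_{u,\eta}$ either vanishes near $0$ or is equivalent to $br^q$ for some $b>0$ and $q\in\Lambda$.

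DEFINITION 2.2 (growth cone). *For $p\ge0$, let $K(p)$ be the set of $u\in\mathbb{R}^n$ such that $\psi_{u,\eta}(r)=o(r^p)$ for every $\eta>0$.*

Equivalently, $u\in K(p)$ if there are points $y_r$ with

$$y_r/r\to u\quad\text{and}\quad f(y_r)=o(r^p)\qquad(r\downarrow0). \tag{8}$$

In view of the asymptotics of $\psi_{u,\eta}$, it suffices to have (8) along one sequence $r_k\downarrow0$.

PROPOSITION 2.3. *There are rationals $1\le q_1<\cdots<q_m$ and closed convex cones $K_0\supsetneq K_1\supsetneq\cdots\supsetneq K_m$ such that, with $q_0=0$ and $q_{m+1}=+\infty$,*

$$K(p)=K_i\quad\text{for }q_i\le p<q_{i+1}.$$

*The cone $K_0$ is the closed cone generated by $\operatorname{dom}f$.*

*Proof.* The set $K(p)$ is closed by definition, and it is a convex cone by (8). It decreases with $p$. Since $br^q=o(r^p)$ exactly when $p<q$, it is constant on each interval $[q,q')$ whose interior avoids $\Lambda$. Finally, $f(ry)\le rf(y)$ for $0\le r\le1$. Hence for $p<1$ the cone $K(p)$ contains $\operatorname{dom}f$, and by (8) it lies in the closed cone generated by $\operatorname{dom}f$. ∎

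We call $q_1,\dots,q_m$ the *growth exponents* of $f$ at $0$.

*Example 2.4.* If $f(x)=\sum_j\langle w_j,x\rangle_+^{\ell_j}$ with rational $\ell_j\ge1$, then $K(p)$ is defined by the inequalities $\langle w_j,u\rangle\le0$ for $\ell_j\le p$. Taking $w_j=(1,j)$ and $\ell_j=j$ for $1\le j\le m$ gives $m$ growth exponents in the plane.

We also need some classical facts about angles.

LEMMA 2.5. *Let $u_1,\dots,u_j\in\mathbb{R}^n$ be unit vectors with $\langle u_k,u_l\rangle\le0$ for $k\ne l$. Then $j\le2n$. The cone $C=\{x:\langle x,u_l\rangle\le0\text{ for all }l\}$ has density at most $2^{-j}$, and density zero if $j>n$.*

*Proof.* The first assertion is Rankin's bound [11]. To see it, project $u_2,\dots,u_j$ onto $u_1^\perp$. At most one of them goes to zero, and their inner products do not increase, so induction on $n$ applies.

The density of $C$ is the probability that a standard Gaussian vector lies in $C$. Slepian's inequality [13] says that, for centered jointly Gaussian variables of variance one, the probability of all being nonpositive is nondecreasing in the covariances. Comparison with independent variables gives the bound $2^{-j}$.

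If $C$ has positive density, some $w$ satisfies $\langle w,u_l\rangle<0$ for all $l$. Write a linear relation as $\sum_Ic_lu_l=\sum_Jc_lu_l=:z$, with $I,J$ disjoint and all $c_l>0$. Then $\|z\|^2\le0$, so $z=0$. Pairing with $w$ gives $I=J=\emptyset$. The vectors are thus independent, and $j\le n$. ∎

## 3. Main results.

### 3.1. The number of orders and the size of their basins.

Fix $\theta$ as in (2), and fix $L>\max\{q_m,1/(1-\theta)\}$.

LEMMA 3.1. *There are $M>1$ and $\rho>0$ such that every $x\in B_\rho$ with $0<f(x)<1$ and $\|x\|\,m_f(x)\le Lf(x)$ belongs to one of the bands*

$$\Sigma_i=\{x\ne0:\ M^{-1}\|x\|^{q_i}\le f(x)\le M\|x\|^{q_i}\},\qquad 1\le i\le m.$$

*Proof.* Suppose not. Definable choice gives a subanalytic curve $x_s\to0$, as $s\downarrow0$, of points satisfying the two hypotheses and such that $f(x_s)/\|x_s\|^{q_i}\notin[s,1/s]$ for all $i$. Put $r=\|x_s\|$. By Puiseux expansion, $x_s/r$ has a limit $u\in K_0$, and $f(x_s)\sim br^q$ with $b>0$ and $q\ge0$. By (8), $u\in K(p)$ for $0\le p<q$.

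On the other hand, the subgradient inequality gives $f(y)\ge f(x_s)/2$ whenever $\|y-x_s\|\le r/(2L)$. Hence $u\notin K(q)$. It follows that $q>0$ and that $q$ is a growth exponent, which contradicts the choice of the curve. ∎

We decrease $\rho$ so that, inside $B_\rho$, the bands are disjoint and lie in $\{f<1\}$. A point is *below* $\Sigma_i$ if $f(x)<M^{-1}\|x\|^{q_i}$.

Consider a time interval during which a trajectory lies in $B_\rho\cap\{0<f<1\}$ and outside the bands. With $r=\|x(t)\|$, Lemma 3.1 and (5) give

$$(\log f)'=-\frac{m_f^2}{f}\le-\frac{Lm_f}{r}\le L(\log r)'.$$

By (6), $r$ is strictly decreasing there. Thus, on such an interval,

$$f/r^L\text{ is nonincreasing, and }f/r^p\text{ is strictly decreasing for every }p<L. \tag{9}$$

In particular, a trajectory in $B_\rho$ that is below $\Sigma_i$ remains so as long as it differs from $0$.

PROPOSITION 3.2. *Every nonconstant trajectory tending to $0$ has an order $q\in\{q_1,\dots,q_m\}$. As $t\uparrow T$ the following hold:*

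- *If $q<2$, then $T<+\infty$ and $\|x(t)\|\asymp(T-t)^{1/(2-q)}$.*
- *If $q=2$, then $T=+\infty$ and $\log(1/\|x(t)\|)\asymp t$.*
- *If $q>2$, then $T=+\infty$ and $\|x(t)\|\asymp t^{-1/(q-2)}$.*

*Proof.* We may assume that the trajectory lies in $B_\rho\cap\{f<1\}$. It cannot get below all the bands, since (9) would then give $f=O(r^L)$, contrary to (7).

Let $i$ be the least index such that the trajectory is never below $\Sigma_i$. Then $f/r^{q_i}\ge M^{-1}$. From some time on, the trajectory is below all the earlier bands, and by (9) the ratio $f/r^{q_i}$ then decreases whenever it exceeds $M$. The ratio is therefore bounded, and the order is $q=q_i$.

Let $\Delta$ be the time taken to pass from radius $r$ to radius $r/2$. By (6) we have $r\dot r\le-f$, so $\Delta=O(r^{2-q})$. By (5) and the Cauchy–Schwarz inequality, $(r/2)^2\le\Delta f$, with $f$ evaluated at radius $r$. Hence $\Delta\asymp r^{2-q}$. Summing over dyadic radii gives the three estimates. ∎

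For $0\le i\le m$, let $W_i$ consist of $0$ and of all points of $D$ whose trajectory tends to $0$ with order at most $q_i$. Thus $\{0\}=W_0\subset W_1\subset\cdots\subset W_m$, and each $W_i$ is forward invariant. The proof above shows that a trajectory which gets below $\Sigma_i$ inside $B_\rho$ cannot have order at most $q_i$. Consequently, for $i\ge1$,

$$f(x)\ge M^{-1}\|x\|^{q_i}\quad\text{for all }x\in W_i\cap B_\rho. \tag{10}$$

The next lemma is the key step.

LEMMA 3.3. *Every limit direction of $W_i$ belongs to $K_i^\circ$.*

*Proof.* We may assume $i\ge1$. Let $x_k\in W_i\setminus\{0\}$ with $r_k=\|x_k\|\to0$ and $x_k/r_k\to w$. Given $u\in K_i$, use (8) to choose $y_k$ with $y_k/r_k\to u$ and $f(y_k)=o(r_k^{q_i})$.

Follow the trajectory of $x_k$ until the value of $f$ is at most $f(y_k)$, and call the point reached $z_k$. If this never happens, let $z_k=0$, the limit of the trajectory. By (6), $\|z_k-y_k\|\le\|x_k-y_k\|$. By (10), $\|z_k\|^{q_i}\le Mf(y_k)$, so $z_k=o(r_k)$.

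Dividing by $r_k$ and passing to the limit, we get $\|u\|\le\|w-u\|$, that is, $\langle w,u\rangle\le\frac12$. Since $K_i$ is a cone, $\langle w,u\rangle\le0$. ∎

THEOREM 3.4. *Assume $(\mathcal H)$, and let $\ell_1>\cdots>\ell_N$ be the orders of $f$ at $0$.*

(i) *If $u$ and $u'$ are limit directions of trajectories of different orders, then $\langle u,u'\rangle\le0$.*

(ii) *$N\le2n$.*

(iii) *The initial points whose trajectory tends to $0$ with order less than $\ell_j$ form a set of upper density at most $2^{-j}$, and of density zero if $j>n$. In particular, at most $n+1$ orders occur on sets of positive upper density.*

*Proof.* Along a trajectory of order $q_i$ we have $f=o(\|x\|^{q_{i-1}})$. By (8) and Lemma 3.3, each of its limit directions satisfies

$$u\in K_{i-1}\cap K_i^\circ. \tag{11}$$

A limit direction $u'$ of a trajectory of larger order lies in $K_i$. This proves (i).

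Choose one limit direction $u_l$ for each order $\ell_l$. Then (ii) follows from (i) and Lemma 2.5.

For (iii), let $\ell_j=q_i$. The set in question is $W_{i-1}\setminus\{0\}$, and $u_1,\dots,u_j\in K_{i-1}$ by (11). By Lemma 3.3, all limit directions of $W_{i-1}$ lie in the closed cone $C$ of Lemma 2.5. Near $0$, the set $W_{i-1}$ thus lies in any prescribed conic neighborhood of $C$. Its upper density is at most the density of $C$, and Lemma 2.5 concludes the proof. ∎

*Remark 3.5.* All three statements are sharp. For the function (4), the coordinates evolve independently, and the order of a trajectory is the largest exponent active at its initial point. There are $2n$ orders. For $j\le n$, the order is less than $\ell_j$ exactly when $x_1,\dots,x_j\le0$.

As for (i), take any unit vectors $u_j$ with pairwise nonpositive inner products and any distinct rationals $\ell_j\ge1$. For $f=\sum_j\langle u_j,\cdot\rangle_+^{\ell_j}$, the ray through $u_j$ is a trajectory of order $\ell_j$.

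### 3.2. The orders that must occur.

Relation (11) is a necessary condition for $q_i$ to be an order. A sufficient condition comes from topology.

THEOREM 3.6. *Assume $(\mathcal H)$, and let $0\le i\le m$. For every sufficiently small $\rho>0$, the set $(D\cap B_\rho)\setminus W_i$ is homotopy equivalent to $K_i\setminus\{0\}$. It is therefore homotopy equivalent to the sphere $S^{k-1}$ if $K_i$ is a $k$-dimensional subspace (empty if $k=0$), and it is contractible otherwise.*

*Proof.* Put $K=K_i$, $X=(D\cap B_\rho)\setminus W_i$, and $Y=(K\cap B_\rho)\setminus\{0\}$. Fix $p$ with $q_i<p<\min\{q_{i+1},L\}$.

For small $\rho$, the set $\{f=\|x\|^p\}$ avoids the bands inside $B_\rho$. By (9), as long as a trajectory in $B_\rho$ differs from $0$, the function $f(x(t))-\|x(t)\|^p$ has at most one zero with $t>0$. At such a zero it passes from positive to negative values.

For $x\in X$, define

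$$\tau(x)=\inf\{t>0:\ f(\Phi_tx)<\|\Phi_tx\|^p\},\qquad e(x)=\Phi_{\tau(x)}x.$$

The trajectory of $x$ either has a nonzero limit or has order greater than $p$, so $\tau(x)$ is finite. Also $e(x)\ne0$, and $f(e(x))\le\|e(x)\|^p$ by lower semicontinuity.

The function $\tau$ is upper semicontinuous, since it is defined by an open condition. If $0<t<\tau(x)$, then $f(\Phi_tx)>\|\Phi_tx\|^p$. This strict inequality persists for $x'$ near $x$, and then $\tau(x')\ge t$ by the sign property above. Hence $\tau$ and $e$ are continuous. The maps $x\mapsto\Phi_{s\tau(x)}x$, $0\le s\le1$, form a homotopy in $X$ from the identity to $e$.

For $u\in Y$, let $\sigma(u)$ be the projection of $u$ onto $\{f\le(\|u\|/2)^p\}$. This map is continuous, because for $0<b<b'$ convexity gives

$$\{f\le b\}\subset\{f\le b'\}\subset\frac{b'}{b}\{f\le b\}.$$

Neither $\sigma$ nor $P_K$ increases norms. For $\rho$ small enough, we claim that

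$$\|\sigma(u)-u\|\le\tfrac1{10}\|u\|\quad(u\in Y),\qquad\|P_Ke(x)-e(x)\|\le\tfrac1{10}\|e(x)\|\quad(x\in X). \tag{12}$$

For the first inequality, apply (8) to a finite net of unit vectors of $K=K(p)$. For the second, note that by (8) all limit directions of $\{f\le\|x\|^p\}$ lie in $K(q_i)=K$.

After a further decrease of $\rho$, (10) shows that

$$z\in B_\rho\setminus\{0\}\ \text{ and }\ f(z)\le2^p\|z\|^p\quad\Longrightarrow\quad z\in X. \tag{13}$$

(For $i=0$ this is trivial.) By (12) and (13), $\sigma$ maps $Y$ into $X$, and $\alpha=P_K\circ e$ maps $X$ into $Y$.

For $u\in Y$ we have $f(\sigma(u))<\|\sigma(u)\|^p$, so $\tau(\sigma(u))=0$. Thus $\alpha\sigma(u)=P_K\sigma(u)$ lies within $\|u\|/10$ of $u$, and $\alpha\sigma$ is linearly homotopic to the identity of $Y$.

For $x\in X$, let $z$ lie on the segment joining $e(x)$ to $\sigma\alpha(x)$. Then $\|z\|\ge\|e(x)\|/2$ by (12), and $f(z)\le\|e(x)\|^p$ by convexity. By (13) the segment lies in $X$. Hence $\sigma\alpha$ is homotopic to $e$, and so to the identity of $X$. This proves that $X\simeq Y\simeq K\setminus\{0\}$.

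Finally, if $K$ is not a subspace, choose $w\in K$ with $-w\notin K$. Then $K\setminus\{0\}$ is star-shaped about $w$. ∎

COROLLARY 3.7. *Under $(\mathcal H)$, if $K_{i-1}$ or $K_i$ is a subspace, then $q_i$ is an order of $f$ at $0$. In particular, if $f$ is even, its orders are exactly its growth exponents, and there are at most $n$ of them.*

*Proof.* Under the assumption, $K_{i-1}\setminus\{0\}$ and $K_i\setminus\{0\}$ have different homotopy types. By Theorem 3.6, $W_{i-1}\ne W_i$. If $f$ is even, each $K_i$ is a symmetric convex cone, hence a subspace. ∎

COROLLARY 3.8. *Assume $(\mathcal H)$, that $0$ is the only minimizer, and that $f$ is finite around $0$. Then the smallest exponent for which (2) holds around $0$ is $1-1/q_m$. The initial points of order $q_m$ form a set of lower density at least $\frac12$.*

*Proof.* All trajectories tend to $0$, so $W_m=D$. By (10), $f\ge M^{-1}\|\cdot\|^{q_m}$ near $0$. Together with $f(x)\le\|x\|\,m_f(x)$, this gives (2) with $\theta=1-1/q_m$.

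The same growth inequality gives $K_m=\{0\}$, so $q_m$ is an order by Corollary 3.7. Applying (7) to a trajectory of this order excludes every smaller exponent. The density estimate is Theorem 3.4(iii) with $j=1$. ∎

*Remark 3.9.* Uniqueness of the minimizer cannot be dropped. For $f(x,y)=\max\{x+|y|,\,y^4\}$, the growth exponents at the origin are $1$ and $4$, and (2) requires $\theta\ge\frac34$. However, $K_1\cap K_2^\circ=\{0\}$. By (11), every trajectory that tends to the origin arrives in finite time.

When neither $K_{i-1}$ nor $K_i$ is a subspace, this example and (4) show that $q_i$ may or may not be an order. We give no general criterion for that case.

## 4. Applications to smooth and discrete dynamical systems.

Let $f:\mathbb{R}^n\to\mathbb{R}$ be convex and real-analytic, with unique minimizer $0$ and $f(0)=0$. Then $f$ vanishes to finite order on every line through $0$. By a theorem of Schulz [12], there are orthonormal coordinates and even integers $a_1,\dots,a_n\ge2$ such that

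$$f(x)\asymp\sum_{k=1}^n x_k^{a_k}\quad\text{near }0, \tag{14}$$

and such that every monomial $x^\nu$ in the Taylor series of $f$ satisfies $\sum_k\nu_k/a_k\ge1$.

By (14), the growth exponents $q_1<\cdots<q_m$ are the distinct values of the $a_k$, and $K_i$ is spanned by the axes with $a_k>q_i$. When $q_1=2$, the set $W_1$ is the usual strong stable manifold. The next result provides invariant manifolds for all the polynomial rates as well, even if the Hessian vanishes at $0$.

THEOREM 4.1. *Let $f:\mathbb{R}^n\to\mathbb{R}$ be convex and real-analytic, with unique minimizer $0$ and $f(0)=0$. Its orders are exactly the distinct values of $a_1,\dots,a_n$. The sets*

$$\{0\}=W_0\subset W_1\subset\cdots\subset W_m=\mathbb{R}^n$$

*are invariant $C^1$ submanifolds of $\mathbb{R}^n$, with $\dim W_i=\#\{k:a_k\le q_i\}$ and tangent space $K_i^\perp$ at $0$.*

*Proof.* The first assertion follows from Corollary 3.7. Fix $0<i<m$, and put $V=K_i$, $q=q_i$, $q'=q_{i+1}$, and $\gamma=1/q-1/q'>0$. Note that $q'>2$. We work in a small ball $B_\rho$, and $C$ denotes various constants.

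Taylor's formula, the condition on monomials, and (14) give

$$\|P_V\nabla^2f(x)P_V\|\le Cf(x)^{1-2/q'}. \tag{15}$$

On $W_i\cap B_\rho$, convexity and (10) give $f^{1-1/q}\le Cm_f$. We use $s=f(\Phi_tx)$ as the variable of integration. By (5), for $x\in W_i\cap B_\rho$,

$$\int_0^\infty f(\Phi_tx)^{1-2/q'}\,dt\le C\int_0^{f(x)}s^{2\gamma-1}\,ds\le Cf(x)^{2\gamma}. \tag{16}$$

Next, consider a linear equation $\dot\delta=-H(t)\delta$ with $H(t)$ symmetric and positive semidefinite. Then $\|P_VH\delta\|^2\le\|P_VHP_V\|\langle H\delta,\delta\rangle$ and $\int_0^\infty\langle H\delta,\delta\rangle\,dt\le\|\delta(0)\|^2$. Hence

$$\int_0^\infty\|P_V\dot\delta\|\,dt\le\|\delta(0)\|\Big(\int_0^\infty\|P_VHP_V\|\,dt\Big)^{1/2}. \tag{17}$$

Let $x,y\in W_i\cap B_\rho$. The difference $\delta=\Phi_tx-\Phi_ty$ solves such an equation, where $H(t)$ is the average of $\nabla^2f$ over the segment joining the two points. On this segment $f$ is at most its larger endpoint value. Since $\delta(t)\to0$, relations (15)–(17) yield

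$$\|P_V(x-y)\|\le C\max\{f(x),f(y)\}^\gamma\,\|x-y\|. \tag{18}$$

For small $\rho$, the set $W_i\cap B_\rho$ is therefore the graph of a $\frac12$-Lipschitz map $\varphi$ from a subset of $V^\perp$ to $V$, with $\varphi(0)=0$.

*Claim.* The domain of $\varphi$ contains every $z\in V^\perp$ with $\|z\|<\rho/2$.

*Proof of the claim.* Suppose that such a point $z$ is missing, and let $S$ be the sphere of radius $\|z\|$ in $V$. The translates $sz+S$, $0\le s\le1$, avoid the graph. So does the disc bounded by $z+S$ in $z+V$. Thus $S$ is null-homotopic in $B_\rho\setminus W_i$.

By (14), however, the homotopy equivalence $\sigma$ in the proof of Theorem 3.6 is, for small $\rho$, the inclusion of $(V\cap B_\rho)\setminus\{0\}$. The sphere $S$ is not null-homotopic in the latter set. This contradiction proves the claim.

We now show that $\varphi$ is $C^1$. Fix $x=z+\varphi(z)$ with $\|z\|<\rho/2$. Apply (15)–(17) to the variational equation, in which $H(t)=\nabla^2f(\Phi_tx)$. This shows that

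$$A=\lim_{t\to\infty}P_VD\Phi_t(x)$$

exists and satisfies $\|A-P_V\|\le Cf(x)^\gamma\le\frac12$. Hence $A$ is invertible on $V$, and $\ker A$ is the graph of a linear map $V^\perp\to V$.

Let $w$ be a limit of unit secants $(y-y')/\|y-y'\|$, where $y,y'\in W_i$ tend to $x$. Apply (18) to $\Phi_ty$ and $\Phi_ty'$, and pass to the limit. This gives

$$\|P_VD\Phi_t(x)w\|\le Cf(\Phi_tx)^\gamma,$$

so $Aw=0$. All limiting secants of the Lipschitz graph at $x$ thus lie in the graph of a single linear map. In other words, $\varphi$ is strictly differentiable at $z$. As $z$ is arbitrary, $\varphi$ is $C^1$, and $D\varphi(0)=0$ by (18).

Finally, each $\Phi_t$ is a local diffeomorphism with $\Phi_t^{-1}(W_i)=W_i$, and every point of $W_i$ is carried into $B_{\rho/2}$. So $W_i$ is a $C^1$ submanifold near each of its points. ∎

*Example 4.2.* Analyticity cannot be replaced by subanalyticity, even for even functions. Let $f(x,y)=|x|+(x^2+|y|)^2$, whose orders are $1$ and $2$. For small $x,y>0$, trajectories satisfy $dy/dx\ge x^2$. Those that start in the cusp $|y|<|x|^3/3$ therefore join the $x$-axis before reaching the origin. Hence $W_1$ has nonempty interior, although it is tangent to a line.

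The angle argument of Lemma 3.3 has a version that uses no objective function.

THEOREM 4.3. *Let $T:\mathbb{R}^n\to\mathbb{R}^n$ be nonexpansive for the Euclidean norm, and let $a$ be a fixed point. There are at most $2n$ numbers $\alpha\in(0,+\infty)$ for which some orbit satisfies*

$$\|T^kx-a\|=k^{-\alpha+o(1)}\qquad(k\to\infty).$$

*Proof.* Take $a=0$, and let $(x^i_k)_k$, $1\le i\le N$, be orbits with exponents $\alpha_1>\cdots>\alpha_N$. Their norms are nonincreasing. Put $b_i=1/\alpha_i$, and fix $\eta\in(0,1/N)$ such that

$$i\eta(1+b_i)<b_i-b_{i-1}\qquad(2\le i\le N).$$

For a large parameter $s$, set $N_i=\lceil s^{b_i(1-i\eta)}\rceil$ and, for $i\ge2$, $n_i=\lceil s^{b_{i-1}}\rceil$. Then $n_i=o(N_i)$.

For $i\ge2$, the interval $[N_i,2N_i]$ contains at least $N_i/(2n_i)$ consecutive blocks of length $n_i$. So there is a point $p_i=x^i_{k_i}$, with $k_i\in[N_i,2N_i]$, such that

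$$\|p_i\|-\|T^{n_i}p_i\|\le\frac{2n_i}{N_i}\|x^i_{N_i}\|=o(s^{-1}).$$

The last equality holds by the choice of $\eta$. Put also $p_1=x^1_{N_1}$. Then $\|p_i\|=s^{-1+i\eta+o(1)}$ for every $i$.

Let $i<j$. We have $\|p_i\|=o(\|p_j\|)$ and

$$\|T^{n_j}p_i\|\le\|x^i_{n_j}\|\le s^{-1+o(1)}=o(\|p_i\|).$$

Nonexpansiveness now gives

$$\|p_j-p_i\|\ge\|T^{n_j}p_j\|-\|T^{n_j}p_i\|\ge\|p_j\|-o(\|p_i\|).$$

Squaring, we obtain $\langle p_i,p_j\rangle\le o(\|p_i\|\|p_j\|)$. Along a suitable sequence $s\to\infty$, the vectors $p_i/\|p_i\|$ thus converge to unit vectors with pairwise nonpositive inner products. By Lemma 2.5, $N\le2n$. ∎

The time-one map of the flow of (4) shows that this bound is sharp. The theorem needs no subanalyticity. For convex problems it covers the proximal point and Douglas–Rachford iterations, alternating projections, and gradient descent with a constant step at most $2/\operatorname{Lip}(\nabla f)$.

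It remains to consider lower-$C^2$ functions, the second class treated in [2]. By (3), their orders greater than $2$ can be arbitrarily numerous. The finite-time regime behaves as in the convex case.

PROPOSITION 4.4. *Let $f:\mathbb{R}^n\to\mathbb{R}$ be lower-$C^2$, with $0\in\partial f(0)$ and $f(0)=0$. At most $2n$ numbers $q<2$ are orders of trajectories tending to $0$.*

*Proof.* Near $0$, the function $f+\frac\mu2\|\cdot\|^2$ is convex for some $\mu\ge0$. There, the distance between two trajectories grows by a factor of at most $e^{\mu t}$ in time $t$. Along a trajectory we also have $r\dot r\le-f+\frac\mu2r^2$, where $r=\|x(t)\|$. A trajectory of order $q<2$ therefore passes from a small radius $r$ to the origin in time $O(r^{2-q})$, and it stays there.

Take trajectories of orders $\ell_1<\cdots<\ell_N<2$, and fix $\lambda>1$. For small $r$, choose $p_i$ on the $i$th trajectory with $\|p_i\|=\lambda^ir$.

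Let $i<j$. The point $p_i$ reaches $0$ in a time $t=O(r^{2-\ell_i})$. The identities (5) remain valid [2, Corollary 4.2], so during this time $p_j$ moves by at most $(tf(p_j))^{1/2}=o(r)$. Hence

$$\|p_j\|-o(r)\le e^{\mu t}\|p_j-p_i\|.$$

The cosine of the angle between $p_i$ and $p_j$ is thus at most $1/(2\lambda)+o(1)$. Let $r\to0$ and then $\lambda\to\infty$ along subsequences, and apply Lemma 2.5. ∎
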